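# The Randomness Complexity of Differential Privacy on Databases That Can Be Found

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Su, and Vadhan showed that every nontrivially accurate $\varepsilon$-differentially private mechanism for $d$ counting queries, with $\varepsilon\le 1/d$, uses $\log_2 d-O(1)$ random bits on some database. Their proof is topological and does not exhibit that database. We ask whether it can be found efficiently. We show that finding it is PPAD-complete under randomized reductions, even if we settle for a database on which the mechanism uses $\gamma\log_2 d$ bits, for any fixed $\gamma\in(0,1)$.

The reduction produces efficient mechanisms with public code, unconditional pure differential privacy, and error $d^C/\varepsilon$, for a large absolute constant $C$ and any $\varepsilon\in[2^{-d},1]$. If PPAD is subexponentially hard on average, then with high probability they use $O(\log\log d)$ random bits in expectation on the database chosen by any polynomial-time adversary. Relative to a suitable oracle, we determine the answer up to an additive constant. For $\varepsilon=1/d$, error $d^{C+1}$, and $d\le T\le d^d$, the number of bits that a $T$-query adversary can force is $\log_2(\log T/\log d)\pm O(1)$. This is a constant for every polynomial $T$.

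## 1 Introduction

Differentially private (DP) mechanisms [DMNS06] must be randomized, and supplying their random bits is a real cost in large deployments [GL20]. Canonne, Su, and Vadhan [CSV25] began the study of how many bits are needed. Their test case is *summation*: given a database $x$ with rows $x_i\in\{0,1\}^d$, estimate $\operatorname{sum}(x)=\sum_i x_i$ in $\ell_\infty$ norm. They showed that $\log d+O(1)$ bits in expectation suffice for error $\operatorname{poly}(d)/\varepsilon$, and that $\log d-O(1)$ bits are necessary when $\varepsilon\le1/d$. (Logarithms are to base 2.)

These bounds concern the worst database. The lower bound comes from a relative of Sperner's lemma: every partition of $\mathbb R^d$ into uniformly bounded cells has a point where $d+1$ cells meet, and near such a point a private mechanism has to hesitate among $d+1$ answers. The argument says that the point exists without saying where it is. A mechanism, however, is only ever run on databases that some feasible process has produced. This suggests the following question.

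> *How many random bits does differential privacy need on the databases that an efficient adversary can find?*

Write $R(M,x)$ for the expected number of random bits that $M$ uses on $x$. Our adversary sees the entire code of $M$ and then chooses $x$, trying to make $R(M,x)$ large. Nothing else is relaxed. Privacy and accuracy must hold on every database, privacy must hold against unbounded observers, and the mechanism has no secret key.

The obvious constructions fail in this model. Rounding to a publicly shifted grid uses very little randomness on a database chosen independently of the shift, but an adversary who knows the shift can place the sum at a corner of the grid. Deriving the shift from a cryptographic hash of the database destroys privacy, since adjacent databases get unrelated grids.

**Our results.** We show that the expensive databases can be hidden behind any instance of End-of-Line, the canonical PPAD-complete problem.

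**Theorem 1.1** (Informal; see Corollary 3.2). *There is an absolute constant $C$ such that the following holds. For every $\varepsilon\in[2^{-d},1]$ and every End-of-Line instance $I$ with $\ell$-bit vertices, there is an efficient $\varepsilon$-DP mechanism $M$ for summation with error $d^C/\varepsilon$. It uses at most $\log d+O(1)$ random bits in expectation on every database. Moreover, for every database $x$, either*

$$R(M,x)\le\log\Big(1+\frac{\ell}{\log d}\Big)+O(1),$$

*or a solution of $I$ can be computed from $x$ in polynomial time.*

The instance $I$ is public and is fixed once and for all. If PPAD is subexponentially hard on average, which follows from subexponential LWE [JKKZ21], we can take $\ell=\operatorname{polylog}(d)$. Polynomial-time adversaries then cannot force more than $O(\log\log d)$ bits, except with probability $o(1)$ (Corollary 3.4).

When End-of-Line instances are given as oracles, no assumption is needed, and one mechanism serves against adversaries of all strengths.

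**Theorem 1.2** (Informal; see Corollary 3.3). *There are a distribution over oracles and an oracle mechanism, with the same privacy and accuracy, such that the following holds for every $T\ge d$. With probability at least $1-1/T$, the database $x$ chosen by a $T$-query adversary satisfies*

$$R(M,x)\le\log k+2\log\log(2k)+O(1),\qquad\text{where } k=\frac{\log T}{\log d}.$$

*If $T$ is known when the mechanism is designed, the bound improves to $\log k+O(1)$.*

So each adversary that makes polynomially many queries can force only a constant number of bits, where the constant depends on the degree of the polynomial. Both theorems have converses.

**Theorem 1.3** (Informal; see Theorem 4.1). *Let $k\le d$. Let $M$ be an $(\varepsilon,\delta)$-DP mechanism for summation on $n$ rows that has error $\alpha<n/2$ except with probability $1/k$, where $\varepsilon\le1/k$ and $\delta\le1/k^2$. Then a database with $R(M,x)\ge\log k-4$ can be found by running $M$ about $(2\alpha+2)^k$ times. If $M$ is efficient, it can also be found in randomized polynomial time with one call to an End-of-Line solver.*

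For $\varepsilon=1/d$ and polynomial error, the first statement matches the bound $\log k+O(1)$ of Theorem 1.2 up to an additive constant. The second shows that the hardness of PPAD is necessary as well as sufficient for evading the lower bound of [CSV25] with an efficient mechanism (Corollary 4.2).

Our exponent $C$ is very large, and we have not tried to optimize it. The results identify what the $\log d$ barrier rests on. They are not a proposal for practice.

**Connection to fixed points.** The core of the paper is a Lipschitz rule that assigns to each point of $\mathbb R^d$ a weighted list of nearby rounded values. The list is short except at points that reveal a solution of $I$. Choosing the heaviest entry gives a deterministic rounding scheme in the sense of [WDPRV22].

Two earlier hardness results point in this direction. Gao, Roghani, Rubinstein, and Saberi [GRRS24] show that it is PPAD-hard to find even three colors meeting in a $d$-dimensional Sperner coloring, but their grid has side length exponential in $d$. For us the side length becomes the error of the mechanism. An exponential error is vacuous, because on any database that the adversary has time to write down we could simply output zero. Rubinstein [Rub16] works at constant precision, but only rules out satisfying all but a small constant fraction of the fixed-point equations. That would save less than one random bit. We need polynomial precision and a short list at the same time.

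**Related work.** Ghentiyala [Ghe26] gave an efficient mechanism with $O(\log d)$ random bits. Ghentiyala, Kamath, Kumar, and Manurangsi [GKKM26] achieve $O(\log d)$ bits with the optimal error $O(d/\varepsilon)$, and efficiently with error $O(d\log d/\varepsilon)$. Hopkins and Moran [HM25] relate randomness complexity to global stability. All of these measure the worst input. Kalinin and Pagh [KP26] separate public from private randomness, and their bounds on average private entropy are for a database fixed independently of the public shift. We know of no earlier work that limits the computational power of the party choosing the database in this problem.

**Overview of the proofs.** We start from $\Theta(d)$ shifted copies of the cubic grid, a device also used in [HK18, Ghe26]. We call these copies *slots*. At every point, at least half of the slots round unambiguously. We then repeatedly halve the number of slots while trying to keep this property. Each new slot looks at a constant number of old ones, chosen by an expander, and copies the first usable one. This works unless many old slots are on the borderline between usable and unusable.

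By topology, borderline cases cannot be eliminated. We hide them instead, by letting the thresholds that define "usable" depend on the input through a hard Brouwer function. Many borderline slots would then give an approximate fixed point. The function follows the tube construction of Hirsch, Papadimitriou, and Vavasis [HPV89], with Rubinstein's use of two error-corrected registers [Rub16]. We need a version over large alphabets, which we prove in full.

Halving $N$ slots multiplies the Lipschitz constant by $2^{O(1+\ell/N)}$. The exponents form a geometric series, so reaching $K$ slots costs $\operatorname{poly}(d)\cdot2^{O(\ell/K)}$. This is polynomial for $K\approx\ell/\log d$. Finally, we sample from the list with sharply tilted weights, in the spirit of the exponential mechanism [MT07, GKKM26], and add a faint geometric tail to obtain pure DP.

The lower bound runs the argument of [CSV25] on $k$ of the attributes and makes it algorithmic.

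**Directions for Future Work.** The main question is whether $o(\log d)$ bits are possible on efficiently found databases at the near-optimal error $\tilde O(d)/\varepsilon$. Our halving steps each lose a constant factor, and we do not know whether this is inherent. We also do not know whether the term $2\log\log(2k)$ in Theorem 1.2 can be removed.

## 2 Preliminaries

We assume $d\ge2$ and write $\langle t\rangle=\min\{1,\max\{0,t\}\}$. All Lipschitz constants refer to the $\ell_\infty$ norm. Hidden constants are absolute unless we say otherwise.

### 2.1 Differential Privacy and Randomness Complexity

A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$ for all sets $S$ and all adjacent $x,x'$. It is *$\varepsilon$-DP* if this holds with $\delta=0$. Our upper bounds allow adjacent databases to differ by inserting, deleting, or replacing a row. Our lower bound needs only replacement. By group privacy, databases that differ in at most $k$ rows satisfy the same inequality with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.

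The mechanism is *$(\alpha,\beta)$-accurate* if $\Pr[\|M(x)-\operatorname{sum}(x)\|_\infty>\alpha]\le\beta$ for all $x$.

Mechanisms read independent unbiased bits and halt with probability 1. The min-entropy $H_\infty(M(x))=-\log\max_y\Pr[M(x)=y]$ is at most $R(M,x)$. In the other direction we use the following.

**Lemma 2.1** ([KY76]). *A distribution on $k$ outcomes with given rational probabilities can be sampled exactly, in expected polynomial time, with at most $\log k+2$ random bits in expectation.*

### 2.2 End-of-Line

An instance $I$ with $\ell$-bit vertices is a pair of maps $S,P:\{0,1\}^\ell\to\{0,1\}^\ell$, given as circuits or oracles. There is an edge $u\to v$ when $u\ne v$, $S(u)=v$, and $P(v)=u$. The vertex $0^\ell$ has an outgoing edge and no incoming edge. A *solution* is any other vertex with exactly one incident edge. Finding one is PPAD-complete [Pap94].

We say that an object *yields a solution* if a fixed deterministic polynomial-time algorithm, given the object and access to the instance, outputs a solution.

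A *random line* is the instance whose graph is a uniformly random Hamiltonian path starting at $0^\ell$, with $P(0^\ell)=0^\ell$ and with $S$ fixing the last vertex. The following standard bound is proved in Appendix A.

**Lemma 2.2.** *An algorithm making $T$ queries solves a random line with probability at most $2(T+1)/2^\ell$.*

### 2.3 Codes and Expanders

**Lemma 2.3** (see [Jus72]). *There is a constant $\kappa\le1/4$, a power of two, such that for every $b\ge1$ there is a binary linear code of length $b$, dimension at least $\kappa b$, and distance greater than $2\kappa b$. It can be encoded, and decoded from $\kappa b$ errors, in polynomial time.*

(Pad a Justesen code with zeros, and use the repetition code for small $b$.)

**Lemma 2.4** (see [Alo21]). *For every $\gamma>0$ there is a degree $D=D(\gamma)$ such that, for every power of two $N$, one can construct in polynomial time a $D$-regular undirected multigraph on $[N]$ with the following property. If $|U|\ge\gamma N$, then fewer than $\gamma N$ vertices have no neighbor in $U$.*

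This is the expander mixing lemma applied to explicit spectral expanders. We write $\Gamma_1(i),\dots,\Gamma_D(i)$ for the neighbors of $i$.

## 3 Upper bounds for summation

Let $K_0$ be a sufficiently large constant power of two, fixed in Section 3.1. Let $N_0=O(d)$ be the least power of two that is at least $\max\{2d,K_0\}$. Throughout this section, $K$, $N$, and $N'$ denote powers of two.

**Theorem 3.1.** *Let $\varepsilon\in[2^{-d},1]$ and $K_0\le K\le N_0$. For each $N\in(K,N_0]$, let $I_N$ be an End-of-Line instance with $\ell_N$-bit vertices, and put $\Phi=\sum_N\ell_N/N$. There is an $\varepsilon$-DP mechanism $M:(\{0,1\}^d)^*\to\mathbb Z^d$ with the following properties.*

1. *$M$ is $(\alpha,2^{-d})$-accurate for $\alpha=d^{O(1)}2^{O(\Phi)}/\varepsilon$.*
2. *For every $x$ and every $N\in[K,N_0]$, either $R(M,x)\le\log N+O(1)$, or $x$ yields a solution of $I_{N'}$ for some $N'>N$. In particular, $R(M,x)\le\log d+O(1)$ for all $x$.*
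3. *$M$ runs in expected polynomial time. Both $M$ and the algorithm that extracts the solution make $O(\log d)$ queries to the instances.*

We first derive the results stated in the introduction. In all three corollaries, $\varepsilon\in[2^{-d},1]$, and $M$ is $\varepsilon$-DP, runs in expected polynomial time, and is $(d^C/\varepsilon,2^{-d})$-accurate for an absolute constant $C$. These guarantees hold for every choice of the instances.

**Corollary 3.2.** *For every instance $I$ with $\ell$-bit vertices there is such a mechanism $M$ for which every $x$ either satisfies $R(M,x)\le\log(1+\ell/\log d)+O(1)$ or yields a solution of $I$.*

*Proof.* Let $K$ be the least power of two that is at least $\max\{K_0,\ell/\log d\}$, or $N_0$ if that is smaller. Take every $I_N$ to be $I$. Then $\Phi\le\log d$, and we apply Item 2 with $N=K$. ∎

**Corollary 3.3.** *Let $T\ge d$ and $k=\log T/\log d$. Consider computationally unbounded adversaries that make $T$ oracle queries and output a database $x$.*

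1. *There are a distribution over oracles and an oracle mechanism $M$ such that, for every such adversary, $R(M,x)\le\log k+O(1)$ with probability at least $1-1/T$.*
2. *The distribution and the mechanism can be chosen independently of $T$, with the bound $\log k+2\log\log(2k)+O(1)$.*

*Proof.* For Item 1, use Corollary 3.2 with a random line and $\ell=\lceil2\log T\rceil+O(1)$. The adversary and the extraction algorithm together make $O(T)$ queries, so Lemma 2.2 applies.

For Item 2, take $K=K_0$ and independent random lines with $\ell_N=\lceil N\log d/\log^2N\rceil$. Since $\sum_jj^{-2}$ converges, $\Phi=O(\log d)$. Given $T$ and a sufficiently large constant $C'$, there is an $N=O(k\log^2(2k))$ with $N\ge K_0$ such that $\ell_{N'}\ge3\log T+C'$ for all $N'>N$. There are $O(\log d)=O(T)$ such instances. By Lemma 2.2 and a union bound, the probability that $x$ yields a solution of any of them is at most $1/T$. Now apply Item 2 of Theorem 3.1 with $\min\{N,N_0\}$. ∎

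Say that PPAD is *subexponentially hard on average* if, for some $a>0$, one can sample End-of-Line instances in time $\operatorname{poly}(\nu)$ that circuits of size $2^{\nu^a}$ solve with probability $o(1)$.

**Corollary 3.4.** *Under this assumption, one can efficiently sample the code of such a mechanism $M$ so that the following holds. For every polynomial-size adversary that reads the code and outputs $x$, we have $R(M,x)=O(\log\log d)$ with probability $1-o(1)$. The hidden constant depends only on the assumption.*

*Proof.* Use Corollary 3.2 with $\nu=\lceil(\log d)^{2/a}\rceil$. Then $\ell=\operatorname{polylog}(d)$, while $2^{\nu^a}$ is superpolynomial in $d$. ∎

We prove Theorem 3.1 from the following geometric lemma, whose proof takes up the rest of the section.

**Lemma 3.5.** *In the setting of Theorem 3.1, there is a score function $\operatorname{sc}:\mathbb R^d\times\frac1{N_0}\mathbb Z^d\to[0,1]$, with lists $\mathcal L(v)=\{y:\operatorname{sc}(v,y)>0\}$, such that:*

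1. *Each $\operatorname{sc}(\cdot,y)$ is $L$-Lipschitz, where $2N_0\le L\le d^{O(1)}2^{O(\Phi)}$.*
2. *For every $v$, we have $\max_y\operatorname{sc}(v,y)\ge1/2$, and every $y\in\mathcal L(v)$ satisfies $\|y-v\|_\infty\le1/2$.*
3. *For every $v$ and every $N\in[K,N_0]$, either $|\mathcal L(v)|\le2N$, or $v$ yields a solution of $I_{N'}$ for some $N'>N$.*

*For dyadic rational $v$, the list, its scores, and any such solution can be computed exactly in polynomial time with $O(\log d)$ queries.*

*Proof of Theorem 3.1.* Let $m=\lceil C_1d\log(dL/\varepsilon)\rceil$, and let $r$ be the least power of two that is at least $64mL/\varepsilon$. For a sufficiently large absolute constant $C_1$,

$$2^{-m}\le\frac\varepsilon8\,(9r)^{-d}.\tag{1}$$

Note that $N_0$ divides $r$. Since $\varepsilon\ge2^{-d}$, we also have $r\le d^{O(1)}L^2/\varepsilon$.

For $v,y\in\mathbb Z^d$, let $g_v(y)=\operatorname{sc}(v/r,y/r)$, taken to be $0$ when $y/r\notin\frac1{N_0}\mathbb Z^d$. Let

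$$Q_v(y)=\prod_{j=1}^d\frac1{2r+1}\Big(\frac r{r+1}\Big)^{|y_j-v_j|}$$

be the two-sided geometric distribution centered at $v$.

> **Mechanism $M(x)$:**
> 1. Let $v=\operatorname{sum}(x)$. Give each $y\in r\cdot\mathcal L(v/r)$ the weight $(4g_v(y))^m$, and give a special symbol $\bot$ the weight 1. Sample an outcome in proportion to these weights, using Lemma 2.1.
> 2. If the outcome is a point $y$, output it. If it is $\bot$, output a sample from $Q_v$.

Thus $\Pr[M(x)=y]$ is proportional to $W_v(y)=(4g_v(y))^m+Q_v(y)$.

*Privacy.* The sums $v,v'$ of adjacent databases satisfy $\|v-v'\|_\infty\le1$. Hence

$$Q_v(y)\le(1+1/r)^dQ_{v'}(y)\le e^{\varepsilon/4}Q_{v'}(y),\qquad|g_v(y)-g_{v'}(y)|\le\frac Lr\le\frac{\varepsilon}{64m}.$$

We claim that $W_v(y)\le e^{\varepsilon/2}W_{v'}(y)$ for every $y$.

- If $g_v(y)\ge1/8$, then $g_{v'}(y)\ge1/16$. So $g_v(y)/g_{v'}(y)\le1+\varepsilon/(4m)$, and both terms of $W_v(y)$ are at most $e^{\varepsilon/4}$ times their counterparts.
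- If $0<g_v(y)<1/8$, then $\|y-v\|_\infty\le r/2$, so $Q_v(y)\ge(9r)^{-d}$. By (1), $(4g_v(y))^m\le2^{-m}\le(\varepsilon/8)Q_v(y)$. Therefore $W_v(y)\le e^{\varepsilon/8}Q_v(y)\le e^{\varepsilon/2}W_{v'}(y)$.
- If $g_v(y)=0$, the bound on $Q_v$ suffices.

By symmetry, the normalizing constants also differ by a factor of at most $e^{\varepsilon/2}$. So $M$ is $\varepsilon$-DP.

*Accuracy.* Some point has weight at least $2^m$, so $\Pr[\bot]\le2^{-m}\le2^{-d}$. Every other outcome is within distance $r/2$ of $v$.

*Randomness and time.* Step 1 uses at most $\log(|\mathcal L(v/r)|+1)+2$ bits in expectation. Its weights are rationals of polynomial length. Each coordinate of the noise in Step 2 is a difference of two geometric variables, so Step 2 can be carried out with $O(dr)$ Bernoulli trials in expectation. It is reached with probability at most $(9r)^{-d}$. It therefore adds $O(1)$ to the expected number of bits and a polynomial to the expected time. Item 2 now follows from Item 3 of Lemma 3.5. ∎

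### 3.1 Halving the number of slots

Call a number *fractional* if it lies strictly between 0 and 1. No continuous map can round every point of $[0,1]^N$ to a point with few fractional coordinates while keeping 0s and 1s fixed. The next lemma, proved in Section 3.2, says that the failures can be hidden.

**Lemma 3.6.** *For every $\mu\in(0,1)$ there are constants $N_\mu$ and $C_\mu$ such that the following holds. For every $N\ge N_\mu$ and every instance $I$ with $\ell$-bit vertices, there is a $2^{C_\mu(1+\ell/N)}$-Lipschitz map $G:[0,1]^N\to[0,1]^N$ such that:*

1. *$G_i(u)=u_i$ whenever $u_i\in\{0,1\}$.*
2. *If $G(u)$ has more than $\mu N$ fractional coordinates, then $u$ yields a solution of $I$.*

*Evaluating $G$ and extracting the solution take polynomial time and $O_\mu(1)$ queries.*

Fix $D=D(1/8)$ from Lemma 2.4 and $\mu=1/(8D)$. Let $K_0$ be a power of two that is at least $\max\{N_\mu,8\}$.

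*Proof of Lemma 3.5.* A *slot* consists of a Lipschitz weight $u:\mathbb R^d\to[0,1]$ and a label $y(v)\in\frac1{N_0}\mathbb Z^d$. The label is defined and locally constant on the open set $\{u>0\}$, and it satisfies $\|y(v)-v\|_\infty\le1/2$ there. The slot is *full* at $v$ if $u(v)=1$. A system of slots is *half full* at $v$ if at least half of its slots are full.

*The first system.* For $i\in[N_0]$, let $y_i(v)$ be a point of $\mathbb Z^d+(i/N_0)(1,\dots,1)$ nearest to $v$, and set

$$u_i(v)=\big\langle2N_0\big(\tfrac12-\|v-y_i(v)\|_\infty\big)\big\rangle.$$

These are $2N_0$-Lipschitz slots. Slot $i$ fails to be full only if some coordinate of $v$ is at distance less than $1/(2N_0)$ from $\mathbb Z+\frac12+i/N_0$. Each coordinate does this for at most one $i$. Since $N_0\ge2d$, the system is half full everywhere.

*From $N$ slots to $N/2$.* Suppose we have $N>K$ slots $(u_i,y_i)$. Put $\tilde u(v)=G(u_1(v),\dots,u_N(v))$, where $G$ is built from $I_N$. Take the $D$-regular expander on $[N]$. For $j\in[N/2]$ and $a\in[D]$, define

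$$t_{j,a}=\Big\langle2\min\Big\{\tilde u_{\Gamma_a(j)},\ 1-\max_{a'<a}\tilde u_{\Gamma_{a'}(j)}\Big\}-1\Big\rangle,$$

where an empty maximum is 0. If $t_{j,a}>0$, then the $a$th neighbor has $\tilde u>1/2$ and all earlier neighbors have $\tilde u<1/2$. So at most one $a$ has $t_{j,a}>0$.

Give the new slot $j$ the weight $\max_at_{j,a}$ and, where this is positive, the label $y_{\Gamma_a(j)}$ for that unique $a$. By Item 1 of Lemma 3.6, $\tilde u_i>0$ implies $u_i>0$. Hence the new label is defined and locally constant. The Lipschitz constant has grown by a factor of at most $2^{1+C_\mu(1+\ell_N/N)}$.

Suppose that the old system is half full at $v$, and that $v$ yields no solution of $I_N$. Fewer than $N/8$ vertices have no neighbor with $\tilde u=1$. At most $D\mu N=N/8$ vertices have a neighbor with fractional $\tilde u$. Every other $j\in[N/2]$ is full. So at least $N/4$ new slots are full, and the new system is half full at $v$.

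*The scores.* We now have systems $(u_{N,i},y_{N,i})_{i\in[N]}$ for all $N\in[K,N_0]$. There are $O(\log d)$ halving steps, so all the weights are $L$-Lipschitz for some $L=d^{O(1)}2^{O(\Phi)}$.

Let $w_{N,i}(v,y)$ equal $u_{N,i}(v)$ if the slot has label $y$ at $v$, and 0 otherwise. This is also $L$-Lipschitz in $v$. The only case to check is $w_{N,i}(v,y)>0=w_{N,i}(v',y)$. Then $u_{N,i}$ vanishes somewhere on the segment $[v,v']$, since otherwise the label would be constant along it. So $u_{N,i}(v)\le L\|v-v'\|_\infty$.

Define

$$\operatorname{sc}(v,y)=\max_{N,i}\ \min\Big\{w_{N,i}(v,y),\ 1-\max_{N'<N,\ i'}u_{N',i'}(v)\Big\}.$$

Item 1 and the distance bound in Item 2 are immediate. For the rest of Item 2, take the smallest $N$ whose system has a slot of weight at least $1/2$ at $v$. Such an $N$ exists because the first system is half full. The label of that slot has score at least $1/2$.

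For Item 3, suppose that $v$ yields no solution of any $I_{N'}$ with $N'>N$. By induction, the $N$-slot system is half full at $v$. Then the larger systems contribute nothing to the scores, and $|\mathcal L(v)|\le N+N/2+\dots\le2N$.

The arithmetic here and below consists of comparisons, sums, and multiplications by dyadic constants of polynomial length. Dyadic inputs therefore lead to dyadic values of polynomial length. ∎

### 3.2 Hiding the fractional coordinates

We derive Lemma 3.6 from a Brouwer function for which it is hard to satisfy most of the fixed-point equations.

**Lemma 3.7.** *There is an absolute constant $c\in(0,1)$ such that the following holds. For every power of two $k\ge8$ and every instance $I$ with $\ell$-bit vertices, there are a power of two $\eta\le1/4$ with $1/\eta=2^{O(1+\ell/k)}$ and an $O(1/\eta)$-Lipschitz map $F:[0,1]^k\to[0,1]^k$ with this property: every $s$ that satisfies $|F_j(s)-s_j|\le\eta$ for all but at most $ck$ indices $j$ yields a solution of $I$. Evaluating $F$ and extracting the solution take polynomial time and $O(1)$ queries.*

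The constant $c$ is small, and the adversary controls which coordinates are fractional. We therefore apply $F$ repeatedly, grouping the coordinates in several ways. The groupings follow the high-entropy extractor construction of Goldreich and Wigderson [GW97].

*Proof of Lemma 3.6.* Let $\gamma=\min\{\mu/4,c/2\}$ and $D'=D(\gamma)$. Choose a constant power of two $J$ with $D'(1-1/D')^{\mu J/2}\le1/2$. Let $N_\mu=8J$ and $k=N/J$, and identify $[N]$ with $[k]\times[J]$. Using the $D'$-regular expander on $[k]$, define for each $a\in[D']^J$ the map

$$\pi_a:[N]\to[k],\qquad\pi_a(i,j)=\Gamma_{a_j}(i).$$

*Every large set is spread by some map.* We claim that if $|U|>\mu N$, then $|\pi_a(U)|>(1-c/2)k$ for some $a$.

At least $\mu k/2$ rows $i\in[k]$ contain at least $\mu J/2$ elements of $U$. For uniformly random $a$, each such row satisfies $\{a_j:(i,j)\in U\}=[D']$ with probability at least $1/2$. So for some $a$, the image $\pi_a(U)$ contains all neighbors of at least $\mu k/4\ge\gamma k$ rows. The claim follows from Lemma 2.4.

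*One round.* Let $\psi(t)=\min\{t,7(1-t)\}$. For a map $\pi:[N]\to[k]$, the *round* for $\pi$ sends $u\in[0,1]^N$ to $u'$, where

$$s_j=\Big\langle2\max_{i\in\pi^{-1}(j)}\psi(u_i)-\tfrac12\Big\rangle,\qquad\theta_j=\tfrac14+\tfrac12F_j(s),\qquad u_i'=\Big\langle\tfrac12+\frac{u_i-\theta_{\pi(i)}}\eta\Big\rangle.$$

A round is $O(1/\eta^2)$-Lipschitz. Since $\theta_j\in[1/4,3/4]$, it fixes every coordinate equal to 0 or 1.

Suppose that the fiber $\pi^{-1}(j)$ contains a fractional coordinate, and that all its fractional coordinates remain fractional after the round. Each of them is then within $\eta/2$ of $\theta_j$. In particular it is at most $7/8$, where $\psi$ is the identity. Since $\psi(0)=\psi(1)=0$, the maximum defining $s_j$ is within $\eta/2$ of $\theta_j$. Hence $|s_j-F_j(s)|\le\eta$.

Now suppose that more than $(1-c/2)k$ fibers contain a fractional coordinate, and that $s$ yields no solution. By Lemma 3.7, more than $ck$ indices have $|s_j-F_j(s)|>\eta$. So more than $ck/2$ fibers lose a fractional coordinate in this round.

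*The map $G$.* A *sweep* applies the rounds for all $\pi_a$, in a fixed order. Let $G$ be the composition of $\lceil2J/c\rceil$ sweeps. The number of rounds depends only on $\mu$, which gives the Lipschitz bound, Item 1, and the query bound.

Let $U$ be the set of fractional coordinates of $G(u)$, and suppose $|U|>\mu N$. These coordinates were fractional throughout the computation, and every sweep contains a round whose map spreads $U$. If no intermediate vector $s$ yielded a solution, each sweep would remove more than $ck/2$ fractional coordinates. In total, more than $Jk=N$ would be removed, which is impossible. ∎

### 3.3 The Brouwer function

*Proof of Lemma 3.7.* Set

$$b=k/8,\qquad\Lambda=2^{\lceil\ell/\lceil\kappa b\rceil\rceil},\qquad\lambda=\Lambda/\kappa\ge8,\qquad\eta=\frac1{128\lambda},\qquad c=\frac\kappa{1024}.$$

*Encoding.* Split $u\in\{0,1\}^\ell$ into $\log\Lambda$ pieces of at most $\lceil\kappa b\rceil$ bits, and encode each piece by Lemma 2.3. Let $E(u)_i\in\{0,1/\Lambda,\dots,1-1/\Lambda\}$ be the number whose binary digits are the $i$th bits of these codewords. Then $E(0^\ell)=0$, distinct encodings differ in more than $2\kappa b$ positions, and $\kappa b$ wrong positions can be corrected.

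Divide the coordinates of $s\in[0,1]^k$ into eight blocks of length $b$. Let $z_0(s),z_1(s),z_2(s)$ be the lower medians of the first three blocks. Call the next two blocks the *registers* $A(s)$ and $B(s)$. The last three blocks are ignored. We write $[z_0,z_1,z_2;A,B]$ for the point whose first three blocks are constant and whose last three are zero. Define

$$h(A,A')=\frac1{\kappa b}\sum_{i=1}^b\min\{1,\Lambda|A_i-A_i'|\},$$

$$\Delta(s,s')=\max\Big\{\lambda\max_i|z_i(s)-z_i(s')|,\ h(A(s),A(s')),\ h(B(s),B(s'))\Big\}.$$

Then $\Delta$ is a pseudometric, $\Delta(s,s')\le\lambda\|s-s'\|_\infty$, and $h(E(u),E(v))>2$ for $u\ne v$.

*The track.* The *track* is a union of directed segments. The initial segment goes from the origin $o$ to $[1,0,0;0,0]$. Each edge $u\to v$ of $I$ contributes four more, where $U=E(u)$ and $V=E(v)$:

$$[1,0,0;U,U]\to[1,1,0;U,V]\to[1,1,1;U,V]\to[1,0,1;V,V]\to[1,0,0;V,V].$$

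On each of these four, one register is constant and determines the edge: $A=U$ on the first two, and $B=V$ on the last two. The segments form disjoint directed paths and cycles, and each cycle has at least eight segments. The ends of the paths are $o$ and the points $[1,0,0;E(u),E(u)]$ for solutions $u$.

Parametrize each segment $\sigma$ linearly by $t\in[0,1]$, and measure length along the track by this parameter. On each segment exactly one $z_i$ moves, at unit speed, and no coordinate moves faster. Let $t_\sigma(s)$ be $z_i(s)$ or $1-z_i(s)$, whichever gives $t_\sigma(\sigma(t))=t$.

For a track point $p$ and a real $\tau$, let $p\oplus\tau$ be the point reached by walking a signed length $\tau$ from $p$, stopping if the path ends.

**Claim.** *Let $p\in\sigma$ and $p'\in\sigma'$ satisfy $\Delta(p,p')\le1/2$. If $\sigma\ne\sigma'$, then the segments share an endpoint, and both points are within length $1/(2\lambda)$ of it. In all cases, $p$ and $p'$ are within length $1/8$ of each other along the track.*

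To prove the claim, project onto $(z_0,z_1,z_2)$. Every segment maps onto an edge of the cube $[0,1]^3$, and the projections of $p$ and $p'$ are within $1/(2\lambda)$ of each other. This settles the case $\sigma=\sigma'$.

Distinct segments over the same cube edge hold distinct codewords in their constant register, so they are at $\Delta$-distance more than 2. Thus if $\sigma\ne\sigma'$, they lie over distinct cube edges. These edges must share a corner, and both projections must be within $1/(2\lambda)$ of it. The endpoints $q\in\sigma$ and $q'\in\sigma'$ over that corner satisfy $\Delta(q,q')\le3/2$. Their registers are codewords, so $q=q'$. This proves the claim.

*The function.* Let $\rho_\sigma(s)=\Delta(s,\sigma(t_\sigma(s)))$ and $\rho(s)=\min_\sigma\rho_\sigma(s)$. These functions are $2\lambda$-Lipschitz. If $p=\sigma(t)$, then $|t_\sigma(s)-t|\le\Delta(s,p)/\lambda$. Hence

$$\rho(s)\le2\Delta(s,p)\quad\text{for every track point }p.\tag{2}$$

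When $\rho(s)<1/4$, choose any $\sigma$ with $\rho_\sigma(s)<1/4$, and define the *anchor*

$$\operatorname{anc}(s)=\sigma\big(\langle2t_\sigma(s)-\tfrac12\rangle\big).$$

If two segments qualify, the claim shows that both formulas give their common endpoint. So the anchor is well defined. It lies within length $1/4$ of $\sigma(t_\sigma(s))$.

Define

$$\operatorname{step}(\rho)=1-2\langle32\rho-1\rangle,\qquad\operatorname{cap}(\rho)=\langle2-16\rho\rangle.$$

The step falls from $1$ to $-1$ as $\rho$ goes from $1/32$ to $1/16$. The cap falls from $1$ to $0$ as $\rho$ goes from $1/16$ to $1/8$. Set

$$F(s)=\begin{cases}\min\big\{\operatorname{anc}(s)\oplus\operatorname{step}(\rho(s)),\ \operatorname{cap}(\rho(s))\big\}&\text{if }\rho(s)<1/4,\\ o&\text{if }\rho(s)>1/8,\end{cases}$$

where the minimum is taken in each coordinate. The two formulas agree where they overlap. Near any point of $\{\rho<1/4\}$, one segment $\sigma$ can be used throughout. So $F$ is locally $O(\lambda)$-Lipschitz, and hence globally so, since the cube is convex.

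*Evaluation.* Suppose $\rho_\sigma(s)<1/4$ and $\sigma$ is not the initial segment. The corresponding register of $s$ differs from the constant register of $\sigma$ by $1/(2\Lambda)$ or more in at most $\kappa b/2$ positions. Rounding and decoding that register therefore identifies the edge. So there are only $O(1)$ candidate segments, and $F$ can be evaluated in polynomial time with $O(1)$ queries.

*Approximate fixed points.* Suppose $|F_j(s)-s_j|\le\eta$ for all but $ck=\kappa b/128$ indices. The first three blocks of $F(s)$ are constant, so the three medians of $s$ are within $\eta$ of those of $F(s)$. Each register contributes at most $\lambda\eta+1/128$ to $\Delta$. Hence

$$\Delta(s,F(s))\le1/64.$$

By (2), if $F(s)$ is on the track, then $\rho(s)\le1/32$. But $F(s)$ is on the track whenever $\rho(s)\le1/16$ or $\rho(s)\ge1/8$. So only two cases remain. In both, let $p=\sigma(t_\sigma(s))$ for a segment $\sigma$ attaining $\rho(s)$.

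- *Case $\rho(s)\le1/32$.* Here $F(s)$ is the point $q=\operatorname{anc}(s)\oplus1$, and $\Delta(p,q)\le1/32+1/64$. By the claim, $q$ is within length $1/8+1/4<1$ of the anchor. Since cycles have length at least 8, the forward walk must have stopped at the end of a path. So $q$ encodes a solution.

- *Case $1/16<\rho(s)<1/8$.* Let $q=\operatorname{anc}(s)\oplus(-1)$ and $\zeta=\operatorname{cap}(\rho(s))$, so that $F(s)=\min\{q,\zeta\}$. We have $\Delta(p,F(s))\le9/64$, and therefore $z_0(p)\le\zeta+9/(64\lambda)$.

  At every track point, $z_0$ is the largest coordinate, and it never decreases in the forward direction. As $q$ lies at or behind $p$, every coordinate of $q$ is at most $z_0(p)$. Thus $\|q-F(s)\|_\infty\le9/(64\lambda)$, which gives $\Delta(p,q)\le9/32$.

  As in the first case, the claim shows that the backward walk stopped at the start of a path. If $q=o$, then $F(s)=o$ is on the track, contradicting $\rho(s)>1/16$. So $q$ encodes a solution. ∎

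## 4 Lower bound for summation

We now show that the adversaries considered above can force the stated amounts of randomness. The encoding of grid points as databases and the use of group privacy are from [CSV25]. The coloring is Kuhn's [Kuh60].

**Theorem 4.1.** *Let $1\le k\le d$. Let $M:(\{0,1\}^d)^n\to\mathbb R^d$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate, where $\alpha<n/2$, $\varepsilon\le1/k$, $\beta\le1/k$, and $\delta\le1/k^2$. With probability at least $0.9$, a database $x$ with*

$$R(M,x)\ge H_\infty(M(x))\ge\log k-4$$

*can be found in each of the following ways:*

1. *By running $M$ at most $(2\alpha+2)^k\cdot\operatorname{poly}(k,\log(\alpha+2))$ times.*
2. *Given $\alpha$ and a program for $M$ with expected running time at most $\tau$, in time polynomial in $n$, $d$, $\tau$, and the program size, with one call to an End-of-Line solver.*

Take $\varepsilon=1/d$, $\beta\le 1/d$, and $\alpha=d^{O(1)}<n/2$, and suppose that $M$ makes $d^{O(1)}$ oracle queries per run. Then Item 1 costs $d^{O(k)}$ queries. So for $d\le T\le d^d$, a $T$-query adversary can force $\log(\log T/\log d)-O(1)$ bits, where the constant depends on the two exponents. This matches Item 1 of Corollary 3.3.

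**Corollary 4.2.** *Fix $\gamma\in(0,1)$, and consider the following problem for sufficiently large $d$. The input is a program for a mechanism $M$, a bound $\alpha$, and, in unary, $d$, $n>2\alpha$, and a bound on the expected running time. It is promised that $M$ is $(1/d)$-DP and $(\alpha,1/d)$-accurate. The task is to find $x$ with $R(M,x)\ge\gamma\log d$. This problem is equivalent to End-of-Line under randomized polynomial-time reductions.*

*Proof.* Item 2 of Theorem 4.1, with $k=d$, reduces the problem to End-of-Line. Conversely, given an instance with $\ell$-bit vertices, choose $d=\operatorname{poly}(\ell)$ large enough that the bound of Corollary 3.2 is less than $\gamma\log d$. Apply that corollary with $\varepsilon=1/d$, and take $n=\operatorname{poly}(d)$ greater than $2\alpha$. Any valid answer $x$ yields a solution. ∎

*Proof of Theorem 4.1.* The statement is trivial for $k\le16$, so assume $k>16$. Let $r=\lfloor2\alpha\rfloor+1\le n$. For $v\in\{0,\dots,r\}^k$, let $x^{(v)}$ be the database whose $j$th column begins with $v_j$ ones, for $j\le k$, and whose other entries are zero. The databases $x^{(v)}$ and $x^{(v')}$ differ in at most $\|v-v'\|_1$ rows.

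*Estimating the most likely output.* Fix $O(k^3\log(r+1))$ independent random tapes, and consider running $M(x^{(v)})$ on each of them. For Item 2, abort a run after $2k\tau$ steps and record no output. By Markov's inequality, aborting changes each output probability by at most $1/(2k)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] and a union bound over $v$, the following holds with probability at least $0.9$: for every $v$, the empirical frequency of every output is within $1/k$ of its probability under $M(x^{(v)})$. Assume that this happens.

Let $f(v)$ be a most frequent output, with ties broken in a fixed way, and let $p(v)$ be its frequency. It suffices to find $v$ with $p(v)\le10/k$. Every output of $M(x^{(v)})$ then has probability at most $11/k$.

Call $v$ *inaccurate* if $\|f(v)-\operatorname{sum}(x^{(v)})\|_\infty>\alpha$. In that case $p(v)\le\beta+1/k\le2/k$.

*Finding a simplex with all colors.* Let $g(v)$ be the first $k$ coordinates of $f(v)$, or $v$ itself if $v$ is inaccurate. Then $\|g(v)-v\|_\infty\le\alpha<r/2$. Color $v$ with the least $j$ such that $g(v)_j>r/2$, or with $k+1$ if there is no such $j$.

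Set $\phi(v)=-e_j$ for color $j\le k$, and $\phi(v)=(1,\dots,1)$ for color $k+1$. Color $j\le k$ implies $v_j\ge1$, and color $k+1$ implies that every coordinate of $v$ is less than $r$. So $v+\phi(v)$ always lies in the grid.

Extend $\phi$ linearly over the standard triangulation of $[0,r]^k$, in which each simplex lies in a unit cube. Then $z\mapsto z+\phi(z)$ is a $\operatorname{poly}(k)$-Lipschitz map of $[0,r]^k$ to itself. By Brouwer's theorem there is a $z$ with $\|\phi(z)\|_\infty<1/(2k+2)$.

Let $\omega_j$ be the total barycentric weight of color $j$ at $z$. Then $\phi(z)_j=\omega_{k+1}-\omega_j$, so any two of the $\omega_j$ differ by less than $1/(k+1)$. The largest is at least $1/(k+1)$, so all are positive. Hence the vertices $v_0,\dots,v_k$ of the simplex containing $z$ carry all $k+1$ colors.

For Item 1, we evaluate $f$ on the whole grid and search for such a simplex. For Item 2, the map is computable in polynomial time once the tapes are fixed. Finding an approximate fixed point of such a Lipschitz map reduces to End-of-Line [Pap94].

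*One of its vertices is expensive.* If some $v_i$ is inaccurate, we are done. Otherwise the outputs $f(v_i)$ are distinct, because their colors are. Each $x^{(v_i)}$ differs from $x^{(v_0)}$ in at most $k$ rows, so group privacy gives

$$\sum_{i=0}^k\Pr[M(x^{(v_i)})=f(v_i)]\le\sum_{i=0}^k\Big(e\Pr[M(x^{(v_0)})=f(v_i)]+ek\delta\Big)\le e+\frac{e(k+1)}k<9.$$

Some term on the left is less than $9/k$, and the corresponding vertex has $p(v_i)\le10/k$. We output $x^{(v_i)}$ for the vertex with the smallest $p(v_i)$. ∎

## A Omitted proof: query lower bound for a random line

*Proof of Lemma 2.2.* We may assume $2^\ell\ge2(T+1)$, since otherwise the bound is trivial. The only solution is the last vertex of the path. Treat the algorithm's output as one more query to $S$.

Until the last vertex has been queried to $S$, each query reveals at most one edge. The revealed edges divide the vertices into at least $2^\ell-T$ path fragments. Conditioned on these edges, the fragment containing $0^\ell$ comes first and the others follow in uniformly random order. So the next query is the last vertex with probability at most $1/(2^\ell-T-1)\le2/2^\ell$. A union bound over the $T+1$ queries completes the proof. ∎
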